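# The Exact Worst-Case Rate of PANOC on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** PANOC averages a forward-backward step with a Newton-type step $-H_kr^k$, and accepts the result when the forward-backward envelope decreases by $\sigma\|r^k\|^2$. We determine what this rule guarantees on convex problems in terms of the initial distance to a solution. The $O(1/k)$ rate of forward-backward splitting is lost, and the line-search parameter enters the exponent. For matrices with $\|H_k\|\le\Lambda$ the worst-case error is of exact order $k^{-\sigma/\Lambda}$. We also find the exact exponent for symmetric matrices with prescribed spectral bounds. The averaging alone can cause a slowdown: with one constant diagonal matrix, the exponent can be arbitrarily small on bound-constrained quadratic programs. Finally, the dimension in which the worst case appears after $k$ iterations is of order $\log\log k$.

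## I. Introduction

Solvers for model predictive control (MPC) are usually warm-started and stopped after a limited number of iterations. A useful guarantee therefore bounds the error after $k$ iterations by the distance $\rho$ from the initial guess to a solution. On convex problems, forward-backward splitting (FBS) with stepsize $\gamma$ has such a guarantee: its error is at most $\rho^2/(2\gamma k)$ in every dimension [2].

Stella, Themelis, Sopasakis and Patrinos [1] introduced PANOC to speed up FBS without changing its oracle. They prove global subsequential convergence for arbitrary matrices $H_k$, and superlinear convergence under a Dennis–Moré condition.

### A. Framework and motivation

Every PANOC iteration achieves a fixed fraction of the decrease guaranteed for an FBS step. One might therefore expect that, with bounded matrices $H_k$, PANOC retains the guarantee of FBS up to a constant. We ask whether it does, and what replaces that guarantee otherwise.

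The difficulty is that an accepted step can move away from the solutions. The usual argument bounds this movement by the size of the initial sublevel set. That size is not controlled by $\rho$, so the resulting estimate does not reflect the quality of a warm start.

### B. Contributions and related works

1. For $\|H_k\|\le\Lambda$, with $\Lambda\ge\gamma+\sigma$, the worst-case error is $\Theta(\rho^2k^{-\sigma/\Lambda})$. For symmetric matrices with $\lambda I\preceq H_k\preceq\Lambda I$, where $0\le\lambda<\Lambda$ and $\lambda+\Lambda>4\gamma$, it is $\Theta(\rho^2k^{-\alpha})$ with
$$\alpha=\Big(1+\frac{(\Lambda-\lambda)^2}{4\sigma(\Lambda+\lambda)}\Big)^{-1}.$$
2. For every $\varepsilon>0$, an error of order at least $\rho^2k^{-\varepsilon}$ occurs with a constant diagonal matrix whose spectral bounds do not depend on $k$. The cause is the variation of the averaging weight selected by the line search.
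3. The exponents in item 1 hold as soon as the dimension grows faster than $\log\log k$. In dimension $o(\log\log k)$ the error is at most $\rho^2k^{-1+o(1)}$.

The forward-backward envelope (FBE) originates in [3]. Its use in line-search methods is developed in [4], [5], and later variants of PANOC appear in [6], [7]. The closest convex rates are the $O(1/k)$ bounds for an FBE-based method [4] and for proximal quasi-Newton methods [8], [9]. Their constants involve the size of a sublevel set. Quasi-Fejér analyses avoid this quantity by restricting how the metric changes between iterations [10], [11]. Bolte and Pauwels [12] give convex examples in which the iterates of classical descent methods do not converge. We know of no earlier sharp rate based only on the initial distance and on bounds for the matrices.

We borrow several tools. Lemma 2 is a real form of Buzano's inequality [13]. Constructing a trajectory first and fitting a convex function to it is the viewpoint of performance estimation [14]. Section IV uses the familiar fact that switching between stable systems can produce growth [15], and Section V uses the Johnson–Lindenstrauss lemma [16].

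Section II fixes the setting, and Sections III–V prove the three results in order.

## II. Problem Formulation

Consider
$$\operatorname*{minimize}_{u\in\mathbb R^n}\ \varphi(u)=\ell(u)+g(u),\tag{1}$$
where $\ell$ is convex with $L$-Lipschitz gradient and $g$ is proper, closed and convex. We assume that a minimizer $u^\star$ exists and write $\varphi_\star=\varphi(u^\star)$. Fix $\gamma\in(0,1/L)$ and $\sigma\in(0,\gamma(1-\gamma L)/2)$. In particular, $\sigma<\gamma/2$.

The forward-backward point, the fixed-point residual and the FBE at $u$ are
$$\bar u=\operatorname{prox}_{\gamma g}(u-\gamma\nabla\ell(u)),\qquad r=(u-\bar u)/\gamma,$$
$$\varphi_\gamma(u)=\ell(u)+\langle\nabla\ell(u),\bar u-u\rangle+g(\bar u)+\tfrac\gamma2\|r\|^2 .$$
PANOC [1] performs the update
$$u^{k+1}=u^k+s^k,\qquad s^k=-\big[(1-\tau_k)\gamma I+\tau_kH_k\big]r^k,\tag{2}$$
where $\tau_k$ is the first of $1,\frac12,\frac14,\dots$ for which
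$$\varphi_\gamma(u^{k+1})\le\varphi_\gamma(u^k)-\sigma\|r^k\|^2.\tag{3}$$

The following facts are standard; see [3], [4].

**Lemma 1.** For all $u,v\in\mathbb R^n$:

(i) $\varphi(\bar u)\le\varphi_\gamma(u)\le\varphi(\bar u)+\frac\gamma2\|r\|^2$;

(ii) $\varphi(v)\ge\varphi_\gamma(u)+\langle r,v-u\rangle+\frac\gamma2\|r\|^2$;

(iii) the map $u\mapsto\bar u$ is nonexpansive, and $\partial\varphi(\bar u)$ contains a vector of norm at most $\|r\|$.

*Proof.* The descent lemma and convexity of $\ell$ give (i). For (ii), add the gradient inequality for $\ell$ at $u$ to the subgradient inequality for $r-\nabla\ell(u)\in\partial g(\bar u)$. Both $\operatorname{prox}_{\gamma g}$ and $\mathrm{id}-\gamma\nabla\ell$ are nonexpansive. This gives (iii), with the subgradient $r-\nabla\ell(u)+\nabla\ell(\bar u)$. ∎

Write $x^k=u^k-u^\star$, $e_k=\varphi_\gamma(u^k)-\varphi_\star$ and $\bar e_k=\varphi(\bar u^k)-\varphi_\star$. Lemma 1 and (3) yield
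$$0\le\bar e_k\le e_k\le\langle r^k,x^k\rangle,\qquad \sigma\|r^k\|^2\le e_k-e_{k+1},\qquad e_0\le\frac{\|x^0\|^2}{2\gamma}.\tag{4}$$

### A. The worst-case error

We study two classes of matrices, each with an associated constant $\omega$.

| Class | Matrices | Parameters | $\omega$ |
|---|---|---|---|
| (B) | $\Vert H_k\Vert\le\Lambda$ | $\Lambda\ge\gamma+\sigma$ | $\Lambda-\sigma$ |
| (S) | symmetric, $\lambda I\preceq H_k\preceq\Lambda I$ | $0\le\lambda<\Lambda$, $\ \lambda+\Lambda>4\gamma$ | $\dfrac{(\Lambda-\lambda)^2}{4(\Lambda+\lambda)}$ |

In both classes $\Lambda\ge\gamma$, so $\|s^k\|\le\Lambda\|r^k\|$. Set
$$\alpha=\frac{\sigma}{\sigma+\omega},\qquad\beta=\frac\omega\sigma=\frac1\alpha-1 .$$

For a given class, let $\mathcal E(k,n)$ be the supremum of $\bar e_k$ over all problems (1) of dimension at most $n$, all starting points with $\|x^0\|\le1$, and all matrices in the class. Let $\mathcal E(k)=\sup_n\mathcal E(k,n)$.

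Replacing $\varphi$ by $\rho^2\varphi(\cdot/\rho)$ multiplies the iterates by $\rho$ and preserves all parameters. The worst case for initial distance $\rho$ is therefore $\rho^2\mathcal E(k)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L,\gamma,\sigma,\lambda,\Lambda$.

## III. The Exact Rate

### A. Upper bound

The iterates can move away from $u^\star$ only if the error decreases accordingly. The next inequality quantifies this.

**Lemma 2.** If $\langle r,x\rangle\ge e\ge0$ and $\|r\|\|s\|+\langle r,s\rangle\le\Delta$, then $2e\langle s,x\rangle\le\Delta\|x\|^2$.

*Proof.* Since $\Delta\ge0$, we may assume $\langle s,x\rangle>0$. The vector $2\langle r,x\rangle x/\|x\|^2-r$ has norm $\|r\|$. Taking its inner product with $s$ gives
$$2\langle r,x\rangle\langle s,x\rangle\le(\|r\|\|s\|+\langle r,s\rangle)\|x\|^2.\qquad∎$$

We also use
$$y^\beta\big(1+\beta(1-y)\big)\le1\qquad(0\le y\le1),\tag{5}$$
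which holds because the left side is increasing on $[0,1]$.

**Theorem 1 (Upper bound).** In both classes, $e_k\le C\|x^0\|^2k^{-\alpha}$ for all $k\ge1$. In particular, $\mathcal E(k)\le Ck^{-\alpha}$.

*Proof.* We may assume that $\|x^0\|\le1$ and that the errors $e_k$ under consideration are positive. By (4), $\sum_k\|r^k\|^2\le1/(2\gamma\sigma)$. It suffices to prove
$$e_k^\beta\|x^k\|^2\le C.\tag{6}$$
Indeed, (4) and (6) give $e_k-e_{k+1}\ge\sigma e_k^2/\|x^k\|^2\ge c\,e_k^{2+\beta}$. By convexity of $e\mapsto e^{-1-\beta}$,
$$e_{k+1}^{-1-\beta}\ge e_k^{-1-\beta}+(1+\beta)c,$$
and summation proves the theorem.

*Class (S).* Let $r$ be a unit vector and $H$ a matrix in the class. Since $(\Lambda I-H)(H-\lambda I)\succeq0$,
$$\|Hr\|-\langle r,Hr\rangle\le\|Hr\|-\frac{\|Hr\|^2+\Lambda\lambda}{\Lambda+\lambda}\le\frac{\Lambda+\lambda}4-\frac{\Lambda\lambda}{\Lambda+\lambda}=\omega .$$
The triangle inequality in (2) now gives
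$$\|r^k\|\|s^k\|+\langle r^k,s^k\rangle\le\tau_k\omega\|r^k\|^2\le\beta(e_k-e_{k+1}).$$
By Lemma 2,
$$\|x^{k+1}\|^2\le\big(1+\beta(1-e_{k+1}/e_k)\big)\|x^k\|^2+\|s^k\|^2 .$$
Multiplying by $e_{k+1}^\beta$ and using (5), we get
$$e_{k+1}^\beta\|x^{k+1}\|^2\le e_k^\beta\|x^k\|^2+e_0^\beta\Lambda^2\|r^k\|^2 .$$
Summation gives (6).

*Class (B).* Here $1+\beta=\Lambda/\sigma$ and $\beta>1$. The FBE need not be convex, so we work at the forward-backward points. Let $y^k=\bar u^k-u^\star$ and $p^k=\bar u^{k+1}-\bar u^k$. By Lemma 1(iii), $\|p^k\|\le\Lambda\|r^k\|$, and there is $v^k\in\partial\varphi(\bar u^k)$ with $\|v^k\|\le\|r^k\|$.

Define $F_k=e_k+(e_k-\bar e_k)/\beta$. The subgradient inequality and (4) give
$$0\le\|v^k\|\|p^k\|+\langle v^k,p^k\rangle\le(1+\beta)(e_k-e_{k+1})-(\bar e_k-\bar e_{k+1})=\beta(F_k-F_{k+1}).$$
Thus $F_k$ is nonincreasing, and $e_k\le F_k\le2e_0$. Moreover, $\langle v^k,y^k\rangle\ge\bar e_k$, and $0\le F_k-\bar e_k\le\gamma\|r^k\|^2$ by Lemma 1(i). Lemma 2 therefore yields
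$$2F_k\langle p^k,y^k\rangle\le\beta(F_k-F_{k+1})\|y^k\|^2+2\gamma\|r^k\|^2\|p^k\|\|y^k\|.$$

Put $Y_k=F_k^{\beta/2}\|y^k\|$. Expand $\|y^k+p^k\|^2$, and use (5) and $\|p^k\|\le\Lambda\sqrt{F_k/\sigma}$, to obtain
$$Y_{k+1}^2\le Y_k^2+\Big(\frac{2\gamma\Lambda}{\sqrt\sigma}F_0^{(\beta-1)/2}Y_k+\Lambda^2F_0^\beta\Big)\|r^k\|^2 .$$
Hence $1+Y_{k+1}^2\le(1+Y_k^2)(1+C\|r^k\|^2)$, so $Y_k\le C$. Since $\|x^k\|\le\|y^k\|+\gamma\|r^k\|$, (6) follows. ∎

### B. A matching lower bound

**Theorem 2 (Sharpness).** In both classes, $\mathcal E(K)\ge cK^{-\alpha}$ for all $K\ge1$. The bound is attained with $\tau_k=1$ for all $k<K$. The problem is a linear program over the nonnegative orthant in class (B), and a separable convex quadratic program in class (S).

*Proof.* We construct a trajectory and then show that PANOC can follow it.

*Step 1: scalar sequences.* Let $t\ge\gamma$, $a\in(0,\frac12)$ and $m_0\ge1$. Writing $m=m_0+k$, define $Z_0=1$ and
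$$\theta_k=\frac{m+1-a}{m+1+a},\qquad Z_{k+1}=\frac{Z_k}{\theta_k},\qquad\epsilon_k=\frac{1-a}{m+1-a},$$
$$X_k=Z_k\Big(1+\frac am\Big),\qquad P_k=\frac{aZ_k}{tm},\qquad G_k=\frac{aZ_k}{t^2m(m+1)} .$$
Substitution verifies the identities
$$P_k=\theta_kP_{k+1}+tG_k,\qquad X_k=\theta_k^2X_{k+1}+2t\theta_kP_{k+1}+t^2G_k,\tag{7}$$
$$(1-\theta_k)X_{k+1}=2tP_{k+1},\qquad(1-\theta_k)P_{k+1}=2at(1-\epsilon_k)G_k,\tag{8}$$
$$1-\frac{G_{k+1}}{G_k}=2\epsilon_k\frac{m+1}{m+2}\in(0,2\epsilon_k).\tag{9}$$
Since $\log(1/\theta_k)\ge2a/(m+1)$, we also have $Z_k\ge\big(\frac{m_0+k+1}{m_0+1}\big)^{2a}$.

*Step 2: the linear program.* Use coordinates $0,\dots,K+1$. Let $\ell(u)=\langle w,u\rangle$ and let $g$ be the indicator of $\{u\ge0\}$, where
$$w_j=\sqrt{G_j-G_{j+1}}\quad(j<K),\qquad w_K=\sqrt{G_K},\qquad w_{K+1}=0.$$
The origin is a minimizer, and the residual at $u$ has entries $\min\{w_j,u_j/\gamma\}$.

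Let $r^k$ be $w$ with its entries $j<k$ replaced by zero, so that $\|r^k\|^2=G_k$. Define, backwards in $k$,
$$u^K=\Big(0,\dots,0,\frac{P_K}{\sqrt{G_K}},\sqrt{(1-a)Z_K}\Big),\qquad u^k=\theta_ku^{k+1}+tr^k .$$
Then $u^k_j=0$ for $j<k$ and $u_j^k\ge\gamma w_j$ for $j\ge k$. Hence $r^k$ is indeed the residual at $u^k$.

We have $\langle r^k,u^k\rangle=P_k$ and $\|u^k\|^2=X_k$. This is direct for $k=K$, and follows for smaller $k$ from (7) and $\langle r^k,u^{k+1}\rangle=\langle r^{k+1},u^{k+1}\rangle$. Consequently,
$$\varphi_\gamma(u^k)=P_k-\tfrac\gamma2G_k,\qquad\varphi(\bar u^k)=P_k-\gamma G_k\ge\tfrac12P_k .$$
The norm $\|u^0\|$ does not depend on $K$, and $P_K$ is at least a constant multiple of $K^{2a-1}$.

The step is $s^k=(1-\theta_k)u^{k+1}-tr^k$. By (7)–(9),
$$\|s^k\|^2=t^2G_k,\qquad\|s^k+tr^k\|^2=4at^2(1-\epsilon_k)G_k,\tag{10}$$
$$P_k-P_{k+1}=t(1-2a+2a\epsilon_k)G_k\ge t(1-2a)G_k+at(G_k-G_{k+1}).\tag{11}$$
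Take $a=(1-\alpha)/2$. It remains to realize these steps as accepted unit steps.

*Step 3: class (B).* Take $t=\Lambda$ and $m_0=1$. By (10), $s^k=-H_kr^k$ for a matrix of norm $\Lambda$. Since $t\alpha=\sigma$ and $2at=\Lambda-\sigma\ge\gamma$, inequality (11) implies (3).

*Step 4: class (S).* Take
$$t=\frac{\Lambda+\lambda}2>2\gamma,\qquad\nu=\frac t{\sigma+\omega}-1,\qquad m_0=\max\Big\{1,\frac\nu{4a}\Big\}.$$
We have $\nu>0$, because $\omega\le t/2$ and $\sigma<t/4$.

Append a variable $z$, and add $z^2/(t-2\gamma)$ to $g$. This variable has residual $2z/t$ and contributes $z^2/t$ to the FBE. Give it the values $z^k=(-1)^k\frac t2\sqrt{\nu G_k}$, and denote the enlarged steps and residuals by $\tilde s^k$ and $\tilde r^k$. Then $\|\tilde r^k\|^2=(1+\nu)G_k$, so $\sigma\|\tilde r^k\|^2=t\alpha G_k$.

By (11), the FBE decreases by at least
$$t\alpha G_k+\Big(\frac t4(4a+\nu)-\frac\gamma2\Big)(G_k-G_{k+1}).$$
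Since $4a+\nu=\frac{2\omega+t}{\sigma+\omega}-1\ge1$, the test (3) holds.

The last entry of $\tilde s^k+t\tilde r^k$ is $z^{k+1}+z^k$. By (9), its modulus is at most $t\epsilon_k\sqrt{\nu G_k}$. Using (10) and $\nu\epsilon_k\le4a$, we obtain
$$\|\tilde s^k+t\tilde r^k\|^2\le4at^2G_k=\Big(\frac{\Lambda-\lambda}2\Big)^2\|\tilde r^k\|^2.\tag{12}$$
Thus a multiple $N_k$ of a symmetric orthogonal matrix, with $\|N_k\|\le(\Lambda-\lambda)/2$, maps $\tilde r^k$ to $-(\tilde s^k+t\tilde r^k)$. The matrix $H_k=tI+N_k$ belongs to (S) and satisfies $\tilde s^k=-H_k\tilde r^k$. ∎

For example, if $\gamma=0.95/L$ and $\gamma I\preceq H_k\preceq4\gamma I$, the exact exponent is below $1/19$ for every admissible $\sigma$.

**Remark 1 (Relative gradient errors).** In Step 2, $\varphi_\gamma$ is convex, and its gradient is the residual, which is $1/\gamma$-Lipschitz. Take $t=\gamma$ and $a=\delta^2/4$ with $\delta\in(0,1)$. By (10), the trajectory is a run of the gradient method on $\varphi_\gamma$, with stepsize $\gamma$ and relative gradient errors at most $\delta$. The worst-case error of that method is therefore $\Omega(k^{-1+\delta^2/2})$. No positive level of relative error preserves the $O(\rho^2/k)$ guarantee.

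## IV. Slowdown with a Constant Preconditioner

The matrices in Theorem 2 are chosen adversarially at each iteration. Suppose instead that $H_k\equiv H$ is symmetric and positive definite. If $\tau_k$ is also constant, then $s^k=-Mr^k$ for a fixed $M\succ0$, and (4) gives
$$\langle x^{k+1},M^{-1}x^{k+1}\rangle\le\langle x^k,M^{-1}x^k\rangle+\|M\|\|r^k\|^2 .$$
Then (6) holds with $\beta=0$, and the rate is $O(\rho^2/k)$. The next theorem shows that the line search, by changing $\tau_k$, can destroy this rate.

**Theorem 3 (Effect of averaging).** For every $\varepsilon\in(0,1)$ there are $c>0$ and $\Lambda\le2^{O(1/\varepsilon)}\gamma$ with the following property. For every $K\ge1$ there are a bound-constrained convex quadratic program with a unique solution, a point $u^0\ne u^\star$, and a diagonal matrix $\gamma I\preceq H\preceq\Lambda I$, such that PANOC with $H_k\equiv H$ satisfies
$$\varphi(\bar u^K)-\varphi_\star\ge c\|u^0-u^\star\|^2K^{-\varepsilon}.$$

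*Proof.* Multiplying $\varphi$ by $\gamma$ reduces the claim to $\gamma=1$, so $\sigma<\frac12$. We first find a slow schedule of values $\tau_k$. We then add variables that force the line search to select it.

*Step 1: a slow schedule.* Let $\kappa\ge2$ be a power of two, and set
$$\chi=\frac{1+\kappa}2,\qquad\delta=\min\Big\{\frac L4,\frac1{24(1+\kappa)^2}\Big\},\qquad\theta_j=\delta\chi^{-\lceil j/2\rceil}.$$
Divide the iterations into consecutive phases $j=0,1,\dots$ of lengths $T_j=\lceil1/(2\theta_j)\rceil$. Prescribe $\tau_k=1$ in even phases and $\tau_k=1/\kappa$ in odd phases. Let $J$ be the phase that contains iteration $K$. Then $K\ge\chi^{(J-1)/2}$.

Put $m_{2i}=\chi^i$ and $m_{2i+1}=2\chi^{i+1}$. For $y=(y_0,\dots,y_J)$ define
$$\tfrac12\langle y,Ay\rangle=\frac\delta2\sum_{j=0}^J(v_j-v_{j+1})^2,\qquad v_j=\frac{y_j}{\sqrt{m_j}},\quad v_{J+1}=0 .$$
Then $0\prec A\preceq4\delta I$. Take this quadratic as the smooth cost, and start at $y^0=(1,0,\dots,0)$. Let $H$ have the entry $1$ at even indices and $1+\kappa$ at odd indices.

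With $M=(1-\tau)I+\tau H$ and the convention $v_{-1}=v_0$, the update (2) reads
$$v_j^+=v_j+\frac{\delta M_{jj}}{m_j}(v_{j-1}-2v_j+v_{j+1}).$$
Since $\delta M_{jj}/m_j\le\frac14$, all entries remain nonnegative.

In phase $j<J$, the coefficients $\delta M_{ii}/m_i$ at $i=j$ and $i=j+1$ both equal $\theta_j$. Therefore
$$v_j^+\ge(1-2\theta_j)v_j,\qquad v_{j+1}^+\ge(1-2\theta_j)v_{j+1}+\theta_jv_j .$$
The value of $v_{j+1}$ at the end of the phase is thus at least $T_j\theta_j(1-2\theta_j)^{T_j-1}\ge\frac18$ times the value of $v_j$ at its start.

The first inequality also holds in phase $J$, so $v_J\ge8^{-J}/4$ at iteration $K$. The forward-backward step, for which $M=I$, loses at most another factor $2$. Hence
$$\tfrac12\langle\bar y^K,A\bar y^K\rangle\ge\tfrac\delta2\,64^{-J-1}\ge c\,K^{-12/\log_2\chi}.\tag{13}$$
Choose the least $\kappa$ for which $12/\log_2\chi\le\varepsilon$.

The FBE of this block is $\phi(y)=\frac12\langle y,(A-A^2)y\rangle$. Let $\varrho_k=\|Ay^k\|$. By the choice of $\delta$, every $M$ with $I\preceq M\preceq(1+\kappa)I$ satisfies
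$$\tfrac34\varrho_k^2\le\phi(y^k)-\phi(y^k-MAy^k)\le(1+\kappa)\varrho_k^2,\tag{14}$$
and $0<\varrho_{k+1}\le2\varrho_k$.

*Step 2: forcing the schedule.* Let $B\ge4$. For each iteration $k<K$ in an odd phase, append a variable $z\ge0$ with linear cost $w_kz$, where $w_k=B^{-3/4}\varrho_k$. Give it the diagonal entry $1+\kappa B$ in $H$. The unique minimizer of the enlarged problem is the origin.

This variable has residual $\min\{w_k,z\}$. Its contribution to the FBE is nonnegative: it equals $z^2/2$ for $z\le w_k$, and $w_kz-w_k^2/2$ otherwise. With $b_i=\tau_i\kappa B\ge B$, its update at iteration $i$ is
$$z^+=\begin{cases}-b_iz,&z\le w_k,\\ z-(1+b_i)w_k,&z\ge w_k.\end{cases}$$

Determine its initial value from
$$z^k=(1+B)w_k,\qquad z^i=-z^{i+1}/b_i\quad(i<k).$$
Then $z^{k-1}<0$ and $|z^{k-l}|\le2B^{1-l}w_k$ for $l\ge1$. So $z^i\le w_k$ for all $i<k$, and these values do follow the update. Since $b_k=B$, we have $z^i=0$ for $i>k$.

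Now use $\varrho_{i+l}\le2^l\varrho_i$ and sum a geometric series. At any iteration $i\le K$, the added variables together contribute $O(B^{-3/2})\varrho_i^2$ to the squared residual and $O(B^{-1/2})\varrho_i^2$ to the FBE, with absolute constants. By (14) and $\sigma<\frac12$, every prescribed step satisfies (3) when $B$ is large. In even phases the prescribed value is the first one tried.

At an iteration $k$ of an odd phase, each earlier trial has $\tau\ge2/\kappa$. It sends the variable associated with $k$ to a value at most $-Bw_k$. That variable then contributes at least $B^{1/2}\varrho_k^2/2$ to the FBE. By (14), the total change of the FBE is at least
$$\big(\tfrac12B^{1/2}-(1+\kappa)-O(B^{-1/2})\big)\varrho_k^2 .$$
This is positive for a suitable $B=O(\kappa^2)$, so the trial is rejected.

By induction, PANOC follows the schedule. The initial values of the added variables equal their residuals, so $\|u^0\|\le2$ for large $B$. Their costs at $\bar u^K$ are nonnegative. The claim now follows from (13), with $\Lambda=1+\kappa B=O(\kappa^3)$. ∎

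**Remark 2 (Optimal control form).** In Theorems 2 and 3, $g$ is separable and $\ell$ couples at most consecutive variables. These examples are thus instances of the optimal control problem in [1], with a scalar state that stores the previous input. Bounds that are never reached leave a run unchanged, and each example can be scaled down. Bounded inputs therefore do not restore an estimate proportional to $\rho^2/k$.

## V. The Role of the Dimension

The examples above have dimension of order $K$. Far fewer variables suffice to produce the exponent $\alpha$.

We use the Johnson–Lindenstrauss lemma [16] in the following form. Given $N\ge2$ vectors in a Hilbert space and $\delta\in(0,1)$, there is a linear map into dimension $O(\delta^{-2}\log N)$ that changes each inner product $\langle y,y'\rangle$ between them by at most $\delta\|y\|\|y'\|$.

**Theorem 4 (Critical dimension).** In both classes, for all $K\ge3$:

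(i) $\mathcal E(K,n)\le K^{-1}\exp\big(C(\log K)^{1-1/n}\big)$ for every $n\ge2$;

(ii) for every $\varepsilon>0$, $\ \mathcal E(K,n)\ge c_\varepsilon K^{-\alpha-\varepsilon}$ whenever $n\ge C_\varepsilon\log\log K$.

Consequently, $\mathcal E(K,n_K)\le K^{-1+o(1)}$ if $n_K/\log\log K\to0$, and $\mathcal E(K,n_K)=K^{-\alpha+o(1)}$ if $n_K/\log\log K\to\infty$.

*Proof of (i).* Let $\|x^0\|\le1$, $E_j=2^{-j}/(2\gamma)$ and $I_j=\{k:E_{j+1}<e_k\le E_j\}$. These sets are finite by Theorem 1, and $\sum_{k\in I_j}\|r^k\|^2\le E_j/\sigma$.

If $I_j$ is nonempty, let $k_j$ minimize $\|r^k\|$ over $I_j$, and put $h_j=E_j/\|r^{k_j}\|$. Otherwise put $h_j=0$. Let $\rho_{-1}=1$, and let $\rho_j$ be the maximum of $1$ and all $\|x^{k+1}\|$ with $k\in I_0\cup\dots\cup I_j$. By (4) and $\|s^k\|\le\Lambda\|r^k\|$,
$$h_j\le2\rho_j,\qquad|I_j|\le\frac{h_j^2}{\sigma E_j},\qquad\rho_j-\rho_{j-1}\le\frac\Lambda\sigma h_j.\tag{15}$$
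Also $\|s^k\|\le\Lambda\|r^k\|^2\|x^k\|/e_k$, which gives $\rho_j\le\exp(2\Lambda/\sigma)\rho_{j-1}$. With $\epsilon_j=h_j/\rho_j\in[0,2]$, it follows that
$$\log(\rho_j/\rho_{j-1})\le C\epsilon_j .$$

We show that few of the $\epsilon_j$ can be large. Lemma 1(ii), with $u=u^k$ and $v=\bar u^{k'}$, gives
$$\langle r^k,x^{k'}-x^k\rangle\le e_{k'}-e_k+\tfrac\gamma2\|r^{k'}\|^2\le\Big(1+\frac\gamma{2\sigma}\Big)e_{k'}-e_k .$$
Fix an integer $l$ with $2^l\ge4(1+\frac\gamma{2\sigma})$. Let $I_i$ and $I_j$ be nonempty with $j\ge i+l$, and put $v=r^{k_i}/\|r^{k_i}\|$. Then
$$\langle v,x^{k_j}\rangle\le\langle v,x^{k_i}\rangle-h_i/4 .$$
The right side is positive by (4), and $\rho_j\ge\rho_i$. The points $x^{k_i}/\rho_i$ and $x^{k_j}/\rho_j$ of the unit ball are therefore at least $\epsilon_i/4$ apart.

Apply the volume bound for separated sets to each residue class modulo $l$. For $\epsilon\in(0,2]$, at most $l(10/\epsilon)^n$ indices satisfy $\epsilon_j\ge\epsilon$. Hence
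$$\sum_{j<J}\epsilon_j\le10l\sum_{i=1}^Ji^{-1/n}\le20lJ^{1-1/n},\qquad\rho_{J-1}\le\exp(CJ^{1-1/n}).$$

If $e_K\le E_0/K$, there is nothing more to prove. Otherwise $K\in I_{J-1}$ for some $J\le1+\log_2K$, and (15) yields
$$K\le\sum_{j<J}|I_j|\le\frac{8\rho_{J-1}^2}{\sigma e_K}.\qquad∎$$

*Proof of (ii).* We build a polygonal trajectory with $O(\log K)$ edges and embed it in low dimension.

*Step 1: a self-similar polygon.* Fix $\alpha'\in(\alpha,1)$ with $\alpha'<\alpha+\varepsilon$, and define $p>0$ by $2p+1=1/\alpha'$. Work in $L^2(0,\infty)$ with the measure $p(2p+1)(2p+2)\xi^{-2p-3}d\xi$. For $\zeta>0$ let
$$v(\zeta)=\mathbf 1_{(\zeta,\infty)},\qquad y(\zeta)=\zeta^{2p}(\,\cdot-\zeta)_+ .$$
Integration gives
$$\|y(\zeta)\|=\zeta^p,\qquad\langle v(\zeta),y(\zeta)\rangle=p/\zeta,\qquad\|v(\zeta)\|^2=p(2p+1)\zeta^{-2p-2}.$$
The derivative $y'(1)=2p\,y(1)-v(1)$ thus makes an angle of cosine $\alpha'$ with $-v(1)$.

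Let $q>1$ and $J=\lceil\alpha'\log_qK\rceil$. Put $y_j=y(q^j)$ and $v_j=v(q^j)$ for $0\le j\le J+1$. By dilation invariance, the quantities
$$\cos\angle(y_{j+1}-y_j,-v_j),\qquad\|v_{j+1}-v_j\|/\|v_j\|\tag{16}$$
do not depend on $j$. As $q\downarrow1$ they tend to $\alpha'$ and $0$. Moreover, $\langle v_i,y_j\rangle=pq^{-j}\kappa_{i-j}$, where $\kappa_l=1$ for $l\le0$ and $0<\kappa_l\le\kappa_1<1$ for $l\ge1$.

*Step 2: embedding.* Let $\mu=q^{p+1}$. We choose $q-1$, then $\eta>0$, then $\delta>0$ sufficiently small, all independently of $K$.

Append the coordinate $\sqrt{\eta p}\,q^{jp}$ to $y_j$, and the coordinate $-\sqrt{\eta p}\,\mu^{-j}$ to $v_j$. The product $\|v_i\|\|y_j\|$ is a constant multiple of $q^{-j}\mu^{j-i}$. By the Johnson–Lindenstrauss lemma, we may therefore replace these vectors by vectors in dimension $O(\log(J+2))=O(\log\log K)$ such that
$$\langle v_i,y_j\rangle=pq^{-j}\big(\kappa_{i-j}-\eta_{ij}\mu^{j-i}\big),\qquad|\eta_{ij}-\eta|\le\delta .$$
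We may also require that the quantities (16) change arbitrarily little, and that $\|v_j\|$, $\|y_j\|$ and $\|y_{j+1}-y_j\|$ change by factors arbitrarily close to one.

*Step 3: a convex function.* For $\varsigma_0>0$, define $\hat v_j=\varsigma_jv_j$ with
$$\frac{\varsigma_{j+1}}{\varsigma_j}=\frac{1-\eta_{j,j+1}\mu}{1-\eta_{j+1,j+1}} .$$
Then $\langle\hat v_j,y_{j+1}\rangle=\langle\hat v_{j+1},y_{j+1}\rangle>0$. For small $\delta/\eta$ these ratios lie in $[1-\vartheta,1]$, where
$$\vartheta=\frac{\eta(\mu-1)+\delta(\mu+1)}{1-\eta+\delta}.$$

We claim that $\langle\hat v_i,y_j\rangle\le\langle\hat v_j,y_j\rangle$ for all $i,j$. For $i>j$ this follows from $\varsigma_i\le\varsigma_j$ and $\kappa_1\le1-\eta-\delta$. For $i=j-1$ it is an equality. For $i=j-l$ with $l\ge2$ it suffices that
$$1-(\eta-\delta)\mu^l\le(1-\eta-\delta)(1-\vartheta)^l .$$
By Bernoulli's inequality, this follows from
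$$\eta\big(\mu^l-1-l(\mu-1)\big)\ge\delta\big(\mu^l+1+l(\mu+1)\big).$$
The ratio of the two brackets is positive for every $l\ge2$ and tends to one. The inequality therefore holds for all such $l$ when $\delta/\eta$ is small.

Take $\ell=0$ and $g(y)=\max\{0,\max_i\langle\hat v_i,y\rangle\}$, which is minimized at the origin. By the claim, $\hat v_j\in\partial g(y)$ along the edge $[y_j,y_{j+1}]$. For such $y$, the point $u=y+\gamma\hat v_j$ satisfies
$$\bar u=y,\qquad r=\hat v_j,\qquad\varphi_\gamma(u)=g(y)+\tfrac\gamma2\|\hat v_j\|^2 .$$

*Step 4: the iterates.* Fix $t\in(\sigma/\alpha',\Lambda)$ in class (B), and $t=(\Lambda+\lambda)/2$ in class (S). Let $\bar u^k$ traverse the $j$-th edge in
$$T_j=\big\lceil\|y_{j+1}-y_j\|/(t\|\hat v_j\|)\big\rceil$$
equal steps, with $r^k=\hat v_j$ from the moment it reaches $y_j$ until it reaches $y_{j+1}$. By taking $\varsigma_0$ small, we make $T_jq^{-j/\alpha'}$ as large as we wish, uniformly in $j$ and $K$.

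Write $G_k=\|r^k\|^2$. By (16),
$$\|s^k\|^2=(t^2+o(1))G_k,\qquad G_{k+1}=(1+o(1))G_k,$$
and both $-\langle r^k,s^k\rangle$ and $\varphi_\gamma(u^k)-\varphi_\gamma(u^{k+1})$ equal $(\alpha't+o(1))G_k$. Here $o(1)$ denotes terms that the choice of $q,\eta,\delta,\varsigma_0$ makes arbitrarily small, uniformly in $k$ and $K$.

In class (B), we have $t<\Lambda$ and $\alpha't>\sigma$, so these steps are accepted unit steps. In class (S), append the variable $z^k=(-1)^k\frac t2\sqrt{\nu G_k}$ from Step 4 of Theorem 2. The decrease of the FBE is still $(\alpha't+o(1))G_k\ge\alpha tG_k=\sigma\|\tilde r^k\|^2$. Also
$$\|\tilde s^k+t\tilde r^k\|^2=\big(2t^2(1-\alpha')+o(1)\big)G_k\le2t^2(1-\alpha)G_k,$$
which is (12). So these too are accepted unit steps, with matrices in (S).

Finally, $\|u^0\|$ is bounded independently of $K$, $\ T_J\ge K$, and $g$ decreases along the polygon. Therefore
$$\bar e_K\ge g(y_{J+1})\ge\frac{p\varsigma_0}2\Big(\frac{1-\vartheta}q\Big)^{J+1}\ge c_\varepsilon K^{-\alpha-\varepsilon},$$
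provided $\vartheta/\log q$ is small, which the choice of $\eta$ and $\delta$ ensures. ∎

## VI. Conclusions

Measured by the initial distance to a solution, the worst-case error of PANOC on convex problems is of exact order $k^{-\sigma/(\sigma+\omega)}$. The iterates can move away from the solutions while passing the line-search test, and (6) is the sharp limit on this movement. The averaging in the line search can produce such a drift even with a constant diagonal preconditioner. These are global worst-case statements, and they are compatible with the local superlinear convergence proved in [1].

Three questions remain open: *(i)* the exact exponent for a constant positive definite matrix, which Theorems 1 and 3 bound from both sides; *(ii)* the rate for matrices generated by L-BFGS, which Theorem 1 covers when they are bounded but our lower bounds do not; and *(iii)* the exact size of the subpolynomial factor in Theorem 4(i).
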